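# Lossless Distribution Embeddings: A local exponential–mixture splitting theorem for predictive sufficiency in analytic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Set encoders compress a sample into a vector from which a generator predicts the next observation. We ask when this can be done without loss, using a continuous encoder of fixed dimension, at all large set sizes. We consider positive analytic densities on a connected sample space and compactly supported meta-distributions. The Pitman–Koopman–Darmois theorem does not settle the question, because a statistic can determine the next-sample prediction without determining the posterior. We prove its predictive counterpart. If the meta-distribution has a positive continuous density on a regular finite-dimensional model, a lossless embedding forces the model to factor locally into an exponential family times a mixture family, with separate parameters. If that density is analytic, it must also have finite rank across the two groups of parameters. Conversely, a global factorization of this kind gives a lossless embedding. For distributionally invariant encoders, we show without any parametric assumption that losslessness is possible exactly for exponential families, where one mean-pooling layer already achieves it.

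## 1 Introduction

Generative distribution embeddings (GDEs), introduced by Fishman et al. [1], represent a population by encoding a set of its samples and decoding with a conditional generator. Their statistical interpretation is that the embedding is a *predictive sufficient statistic*: it keeps everything the set says about a new sample. The sufficiency theorem in [1] is asymptotic and holds for any regular encoder that embeds the model smoothly. It therefore does not tell us which populations can be summarized without loss.

The familiar guess is that only exponential families can. This is the Pitman–Koopman–Darmois theorem [2] when the statistic must determine the posterior. A GDE generator only has to reproduce the law of one new sample, and for that task the guess is false.

We find the structure that replaces it. In regular analytic models there are two mechanisms for lossless prediction, corresponding to the two flat geometries of statistics [3]. Exponential families have a finite-dimensional span of *log-densities*. Mixture families have a finite-dimensional span of *densities*. Our main theorem says that, locally, a model with a lossless embedding is a product of one family of each kind. We assume no additive pooling, no recursive update rule, and no regularity of the generator.

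We also examine distributional invariance, the design principle of [1]. For analytic likelihoods it rules out the mixture mechanism, whatever the architecture.

## 2 Setting and methods

### 2.1 A motivating example

Draw $\theta\sim Q$ and then $x_1,x_2,\ldots$ i.i.d. from $p_\theta$. The Bayes prediction is
$$
p(y\mid x_{1:m})=\frac{\int p_\theta(y)\prod_{i}p_\theta(x_i)\,dQ}{\int\prod_i p_\theta(x_i)\,dQ}.
$$

Suppose each patient's cells come from $J$ known cell types, so that $p_w=\sum_j w_jf_j$. The prediction is $\sum_j\mathbb E[w_j\mid x_{1:m}]f_j$. Thus $J-1$ numbers are lossless at every set size, although the model is generally not an exponential family.

Can these numbers be replaced by a function of the empirical distribution? Does some finite summary remain lossless when the cell types are Gaussians whose means vary between patients? Under our assumptions, both answers are no (Sec. 5).

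### 2.2 Lossless embeddings

**Definition 1.** A *lossless GDE of dimension $d$* consists, for every sufficiently large $m$, of a continuous encoder $\mathcal E_m:\mathcal X^m\to\mathbb R^d$ and an arbitrary map $\mathcal G_m$ such that
$$
\mathcal G_m(\mathcal E_m(x_{1:m}))=p(\cdot\mid x_{1:m})\qquad\text{for all }x_{1:m}.
$$
It is *distributionally invariant* if $\mathcal E_m(x_{1:m})=\phi(\frac1m\sum_i\delta_{x_i})$ for a single map $\phi$.

The generator may use $m$ in either case. We say that a model *splits* on a coordinate box $\{(\tau,\xi)\}=B_e\times B_m$ if
$$
p_{\tau,\xi}(x)=\exp\{\lambda(\tau)\cdot T(x)-\psi(\tau)\}\;\sum_{j=1}^J w_j(\xi)f_j(x),\qquad T(x)\in\mathbb R^N. \tag{1}
$$
Either group of coordinates may be absent. Both factors may be curved, and the weights may be signed. A kernel has *finite rank* if it is a finite sum of products of functions of its two arguments.

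> **Proposition 1 (Informal statement of Theorems 2 and 3).** Let $Q$ be compactly supported, with a positive continuous density on a regular analytic model. If a lossless GDE exists, the model splits on a coordinate box. If the density of $Q$ is analytic, it has finite rank in $(\tau,\xi)$ there. Conversely, a globally split model with a finite-rank prior has a lossless GDE.

> **Proposition 2 (Informal statement of Theorem 1).** For an analytic likelihood and any compactly supported $Q$, parametric or not, a lossless distributionally invariant GDE exists if and only if $Q$ is supported on an exponential family.

## 3 From prediction to geometry

Regard the likelihood of one observation as a function of $\theta$. Let $V$ be the span of these functions, and let $L$ be the span of their logarithms and the constants. Perturbing a data point changes the prediction by a posterior covariance between $L$ and $V$. A lossless embedding therefore bounds the rank of this covariance. The proof turns that bound into (1) in four moves.

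1. The rank stays finite when $L$ and $V$ are replaced by their spans of $j$-fold and $k$-fold products (Lemma 2).
2. Any space of analytic functions is locally finite-dimensional along some foliation, while a fixed power of it realizes every leading Taylor form transverse to that foliation (Lemma 3). This is the main technical step.
3. Concentrating the posterior shows that the conormals of the foliations for $L$ and $V$ are orthogonal. Otherwise Hermite polynomials would produce infinite rank.
4. A pole argument (Lemma 4) shows that the foliations are complementary and that the log-density is additive across them.

## 4 Related work

Predictive sufficiency has a long history in the theory of exchangeability [4–7]. Fortini, Ladelli and Regazzini [6] obtain parametric models as limits of predictive sufficient statistics. The standard equivalence between predictive and parametric sufficiency [4] concerns prediction of every finite block of future observations. Zhang et al. [8] invoke it for next-token embeddings; the example in Sec. 2.1 shows that the one-step version needs further hypotheses. The gap between prediction and an updatable memory is also studied in [9].

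The closest results for set encoders concern mean pooling. Wehenkel et al. [10] characterize mean-pool sufficiency for a parameter through exponential families. Jiang, Wang and Yang [11] derive exponential-family structure from exact efficiency, and Young [12] proves representation limits for neural processes. Our results cover all continuous encoders and require only one-step prediction.

When mixing measures are identifiable, the prediction determines the posterior and the classical theorem applies. Identifiability can fail when the likelihood satisfies differential equations in its parameter [13]. Our proof analyzes exactly these equations. Factorizations such as (1) are related to Barndorff-Nielsen's cuts [14]. To our knowledge, their necessity for prediction is new.

Lemma 3 is in the spirit of Calderón's use of products of solutions [15] and Kneser's addition theorem [16]. Its proof uses Gröbner deformations of differential ideals [17] and theorems of Gabber [18] and Maclagan [19]. The linear span of a characteristic variety was studied by Smith [20].

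## 5 Applications

These consequences are proved in App. B.7. Assumptions 1 and 2 are stated in App. B.

**Corollary 1 (One parameter).** Under Assumptions 1 and 2 with $D=1$, a lossless GDE forces the model on $\Omega$ to be an exponential family or a mixture family.

**Corollary 2 (Known cell types).** Let $p_w=\sum_{j=1}^Jw_jf_j$, with linearly independent positive analytic densities $f_j$ on a connected open set. Let $Q$ be a law on the simplex whose support contains a line segment. There is a lossless GDE of dimension $J-1$, but no lossless distributionally invariant GDE of any finite dimension.

**Corollary 3 (Gaussian mixtures).** Consider Gaussian mixtures with at least two components and free weights and means. The covariances may be known or free. No $Q$ satisfying Assumptions 1 and 2 has a lossless GDE.

**Corollary 4 (The prior matters).** Let $x'\sim(1-\xi)f_1+\xi f_2$, for distinct positive analytic densities on $\mathbb R$ with finite variance, and let $x''\mid x'\sim\mathcal N(\tau x',1)$. On $[0,1]\times[\frac14,\frac34]$, the uniform prior has a lossless GDE. The prior with density proportional to $e^{\tau\xi}$ has none.

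## 6 Discussion

For analytic likelihoods, depth and attention do not enlarge the class of populations that a distributionally invariant encoder can represent without loss. Letting the *encoder* depend on set size does enlarge it. In regular parametric models, what it adds locally is a mixture factor.

**Limitations.** The results concern exact losslessness and give no approximation rates. Connectedness of the sample space matters, since on a finite alphabet every positive model is both an exponential and a mixture family. The splitting theorem is local and parametric, while its converse assumes a global splitting.

**Extensions.** Classifying lossless embeddings for singular or nonparametric priors, without distributional invariance, remains open. Lemmas 1 and 2 hold in that generality.

## References

1. N. Fishman, G. Gowri, P. Yin, J. Gootenberg, O. Abudayyeh. Generative distribution embeddings. NeurIPS, 2025. arXiv:2505.18150.
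2. G. Darmois, *C. R. Acad. Sci. Paris* 200, 1935; B. O. Koopman, *Trans. AMS* 39, 1936; E. J. G. Pitman, *Proc. Cambridge Philos. Soc.* 32, 1936.
3. S. Amari, H. Nagaoka. *Methods of Information Geometry.* AMS, 2000.
4. J. M. Bernardo, A. F. M. Smith. *Bayesian Theory*, Ch. 4. Wiley, 1994.
5. S. L. Lauritzen. Sufficiency, prediction and extreme models. *Scand. J. Statist.* 1, 1974.
6. S. Fortini, L. Ladelli, E. Regazzini. Exchangeability, predictive distributions and parametric models. *Sankhyā A* 62, 2000.
7. S. Fortini, S. Petrone. Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126.
8. L. Zhang, M. Y. Li, R. T. McCoy, T. R. Sumers, J.-Q. Zhu, T. L. Griffiths. What should embeddings embed? *TMLR*, 2025.
9. R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881.
10. A. Wehenkel, M. Kagan, L. Heinrich, C. Pollard. It just takes two: scaling amortized inference to large sets. arXiv:2605.07972.
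11. H. Jiang, Y. Wang, Y. Yang. Neural estimation with Deep Sets: sample-size transfer and statistical efficiency. arXiv:2612.21119.
12. R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210.
13. D. Le, N. Bariletto, A. Rinaldo, N. Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.
14. O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory.* Wiley, 1978.
15. A. P. Calderón. On an inverse boundary value problem. Soc. Brasil. Mat., 1980.
16. M. Kneser. Abschätzung der asymptotischen Dichte von Summenmengen. *Math. Z.* 58, 1953.
17. M. Saito, B. Sturmfels, N. Takayama. *Gröbner Deformations of Hypergeometric Differential Equations.* Springer, 2000.
18. O. Gabber. The integrability of the characteristic variety. *Amer. J. Math.* 103, 1981.
19. D. Maclagan. Antichains of monomial ideals are finite. *Proc. AMS* 129, 2001.
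20. A. D. Smith. Degeneracy of the characteristic variety. Preprint, 2014.
21. H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. Math.* 79, 1964.

## A Background

Beyond textbook results, we use three theorems.

- **Gabber [18].** Let $\mathcal D$ be a positively filtered ring whose associated graded ring is a commutative Noetherian $\mathbb Q$-algebra. For every left ideal $I$, the radical of $\operatorname{gr}I$ is closed under the Poisson bracket.
- **Maclagan [19].** In a polynomial ring in finitely many variables over a field, any family of pairwise incomparable monomial ideals is finite.
- **Hironaka [21].** Every finitely generated field over $\mathbb C$ is the function field of a smooth connected projective variety.

## B Theory

**Assumption 1 (Analytic likelihood).** The sample space $\mathcal X$ is a connected open subset of Euclidean space. The support $\Theta$ of $Q$ is a compact metric space, and each $p_\theta$ is a positive probability density on $\mathcal X$. Every point of $\mathcal X$ has a complex neighbourhood to which all $p_\theta$ extend holomorphically, jointly continuously in $(\theta,x)$.

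This is in force throughout. Write $p_x$ for the function $\theta\mapsto p_\theta(x)$, put $\ell_x=\log p_x$, and define
$$
V=\operatorname{span}\{p_x\},\qquad L=\operatorname{span}\{1,\ell_x\},\qquad L^\circ=\operatorname{span}\{1,\ell_x-\ell_{x'}\}.
$$
Thus $L^\circ$ has codimension at most one in $L$. For a function space $U$, let $U^k$ be the span of products of $k$ of its elements.

For $a\in L$, the symbols $\mathbb E_a$ and $\operatorname{Cov}_a$ refer to the probability measure proportional to $e^aQ$. For $U,W\subset C(\Theta)$, set
$$
r(U,W)=\sup_{a\in L}\ \operatorname{rank}\Big[(u,v)\in U\times W\mapsto\int uv\,e^a\,dQ\Big].
$$
A rank bound is the vanishing of minors, so it survives pointwise limits.

### B.1 Rank bounds

**Lemma 1.** Suppose a lossless GDE of dimension $d$ exists. Let $\mathcal I=\{1,2,\ldots\}$ if it is distributionally invariant, and $\mathcal I=\{1\}$ otherwise. For every $a\in L$, the functionals
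$$
u\in L^\circ\mapsto\operatorname{Cov}_{\kappa a}(u,p_y),\qquad \kappa\in\mathcal I,\ y\in\mathcal X,
$$
span at most $d$ dimensions. In particular, $r(L,V)\le d+2$.

*Proof.* For large $m$, consider the predictions at $y$ from $\kappa$ copies of $x_{1:m}$, with $\kappa\in\mathcal I$. They are all functions of $\mathcal E_m(x_{1:m})$. Their derivatives in a coordinate of $x_i$ are $\kappa\operatorname{Cov}_{\kappa a}(\partial\ell_{x_i},p_y)$, where $a=\sum_i\ell_{x_i}$.

This Jacobian has rank at most $d$. Otherwise the predictions, and hence $\mathcal E_m$, would be injective on a small $(d+1)$-dimensional disc, contradicting invariance of domain.

Fix points $x_1,\ldots,x_n$ and repeat $x_i$ exactly $c_i$ times, so that $a=\sum_i c_i\ell_{x_i}$. We have
$$
\Big(\int e^a dQ\Big)^2\operatorname{Cov}_a(u,v)=\tfrac12\iint (u(\theta)-u(\theta'))(v(\theta)-v(\theta'))\,e^{a(\theta)+a(\theta')}\,dQ\,dQ.
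$$
So each $(d+1)$-minor equals, up to a positive factor, an integral $\int\exp(\sum_ic_ih_i)\,d\nu$. Here the $h_i$ are bounded, and $\nu$ is a finite signed measure on $\Theta^{2d+2}$ that does not depend on $c$.

This integral vanishes for all integers $c_i\ge m_0$, for some $m_0$. Polynomials in the $e^{h_i}$ uniformly approximate any product of their real powers. Hence it vanishes for all real $c$.

This covers every $a\in L$, since additive constants have no effect. Integrating along a path shows that $\ell_x-\ell_{x'}$ is a uniform limit of combinations of derivatives $\partial\ell_z$, so the bound holds on $L^\circ$. Passing to $L$, and to uncentred moments, adds at most one to the rank each. ∎

**Lemma 2 (Products preserve finite rank).**

(a) If $1\le r=r(U,V)<\infty$, then $r(U,V^k)\le\binom{k+r-1}{k}$.

(b) If $r=r(L,W)<\infty$, then $r(L^j,W)\le\binom{j+r}{j}$.

Consequently, a lossless GDE gives $r(L^j,V^k)<\infty$ for all $j,k$.

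*Proof.* (a) Let $\mu_a(v)$ be the functional $u\mapsto\int uve^adQ$ on $U$. Then $\mu_a(p_xv)=\mu_{a+\ell_x}(v)$. Choose $u_i,y_j$ and $a_*$ such that
$$
\Delta(a)=\det[\mu_a(p_{y_j})(u_i)]_{i,j\le r}
$$
is nonzero at $a_*$. Whenever $\Delta(a)\ne0$, every $\mu_a(p_x)$ is a combination of the $\mu_a(p_{y_j})$.

Fix $a_0\in L$ and a finite set $F\subset\mathcal X$ containing the $y_j$. On $L_1=\operatorname{span}\{a_0,a_*,\ell_x:x\in F\}$, the function $\Delta$ is analytic and not identically zero. So for a dense set of $a\in L_1$, we have $\Delta(a+c)\neq0$ for every sum $c$ of $k-1$ functions $\ell_x$ with $x\in F$.

For such $a$ and $x_i\in F$, replace the factors in $\mu_a(p_{x_1}\cdots p_{x_k})$ one at a time by combinations of the $p_{y_j}$. The result lies in the span of the images of the $\binom{k+r-1}{k}$ monomials of degree $k$ in the $p_{y_j}$. Now let $a\to a_0$.

(b) Take a finite-dimensional $L_1\subset L$ and a finite vector $v$ of elements of $W$. The analytic map $F(a)=\int ve^adQ$ on $L_1$ has rank at most $r$. On a dense open set, the constant rank theorem writes it locally as $\Phi\circ z$, where $z$ has at most $r$ components. By the chain rule, all vectors
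$$
\partial_{b_1}\cdots\partial_{b_j}F(a)=\int b_1\cdots b_j\,v\,e^adQ,\qquad b_i\in L_1,
$$
lie in the span of the $\partial^\alpha\Phi(z(a))$ with $|\alpha|\le j$. The bound extends to all $a$ by continuity. ∎

### B.2 The cost of distributional invariance

**Theorem 1.** Under Assumption 1, a lossless distributionally invariant GDE exists if and only if
$$
p_\theta(x)=h(x)\exp\{\lambda(\theta)\cdot T(x)-\psi(\theta)\}\qquad(\theta\in\Theta)
$$
for some finite-dimensional continuous statistic $T$.

*Proof.* For such a family, $\frac1m\sum_iT(x_i)$ is a lossless invariant encoder.

Conversely, let $\mu(v)$ be the functional $u\mapsto\int uv\,dQ$ on $L^\circ$. Apply Lemma 1 with $a=\ell_x$ and $y=x$. Since
$$
\operatorname{Cov}_{\kappa\ell_x}(u,p_x)=\mathbb E_{\kappa\ell_x}[p_x]\,\big(\mathbb E_{(\kappa+1)\ell_x}u-\mathbb E_{\kappa\ell_x}u\big),
$$
the space $H_x=\operatorname{span}\{\mu(p_x^\kappa):\kappa\ge1\}$ has dimension at most $d+1$.

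Let $s=\max_x\dim H_x$. Choose $u_i,\kappa_j$ such that $\det[\int u_ip_x^{\kappa_j}dQ]_{i,j\le s}$ is nonzero for some $x$. By analyticity it is nonzero for a dense set of $x$. For those $x$,
$$
H_x\subset H:=\sum_{j=1}^s\mu(V^{\kappa_j}).
$$
The space $H$ does not depend on $x$, and it is finite-dimensional by Lemma 2.

The range of $p_x$ is a compact subset of $(0,\infty)$. So $1$ and $\ell_x$ are uniform limits of polynomials in $p_x$ without constant term. Hence $\mu(1),\mu(\ell_x)\in H$, first for a dense set of $x$ and then for all $x$.

The map $\mu$ is injective on $L^\circ$, because $\mu(u)(u)=\int u^2dQ$. Therefore $\dim L^\circ<\infty$. Expanding $\ell_x-\ell_{x_0}$ in a basis $1,\lambda_1,\ldots,\lambda_N$ of $L^\circ$ gives the stated form. ∎

### B.3 Powers of a space of analytic functions

**Motivation.** The leading Taylor forms of a space can understate its size. For solutions of the heat equation they have degree at most one in the spatial variable, yet the solutions at a fixed time form an infinite-dimensional space. Taking products removes this discrepancy.

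**Lemma 3 (Saturation).** Let $U\ne0$ be a space of real analytic functions on a connected open subset of $\mathbb R^D$. There are integers $k,N_0$ and a smaller box, with analytic coordinates $(s,t)\in\mathbb R^e\times\mathbb R^{D-e}$, such that:

(i) the restriction of $U$ to each slice $\{s=\text{const}\}$ has dimension at most $N_0$;

(ii) for almost every $\theta_0$ in the box and every homogeneous polynomial $h$, of any degree $n$, some $u\in U^k$ satisfies $u=h(s-s(\theta_0))+O(|\theta-\theta_0|^{n+1})$.

*Proof.* Let $K$ be the fraction field of the analytic functions on the domain. Let $\mathcal D=K\langle\partial_1,\ldots,\partial_D\rangle$, and let $I_k$ be the left ideal of operators annihilating $U^k$. In each bounded order, $I_k$ is defined by linear equations over $K$. So shrinking the domain only extends scalars.

Give the $\partial_i$ positive integer weights $\omega_i$. The top-weight parts of the operators in $I_k$ span an ideal $\operatorname{in}_\omega I_k\subset K[\zeta]$. Let $Z_\omega(k)\subset\bar K^D$ be its zero set. It contains $0$ and is invariant under $\zeta_i\mapsto z^{\omega_i}\zeta_i$.

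The dimension of $Z_\omega(k)$ is the growth exponent, in $n$, of the dimension of the image in $\mathcal D/I_k$ of the operators of weight at most $n$. Any two weightings are comparable, so **$\dim Z_\omega(k)$ does not depend on $\omega$**.

**Step 1: The varieties add.** We claim that
$$
Z_\omega(k)+Z_\omega(k')\subset Z_\omega(k+k'). \tag{2}
$$
For $P\in I_{k+k'}$, Leibniz's rule gives $P(uv)=\sum c_{\alpha\beta}\partial^\alpha u\,\partial^\beta v$. View $\mathcal D$ as a left $K$-vector space. The tensor $\sum c_{\alpha\beta}\partial^\alpha\otimes\partial^\beta$ vanishes on $U^k\times U^{k'}$. Evaluations on $U^k$ separate $\mathcal D/I_k$, and likewise for $k'$, so this tensor lies in $I_k\otimes_K\mathcal D+\mathcal D\otimes_K I_{k'}$.

Its top-weight part is $(\operatorname{in}_\omega P)(\zeta+\zeta')$. Choose bases of $\mathcal D$ adapted to the filtration and containing bases of $I_k$ and $I_{k'}$, respectively. Expanding in their tensor product shows that this top-weight part lies in
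$$
\operatorname{in}_\omega I_k\otimes K[\zeta']+K[\zeta]\otimes\operatorname{in}_\omega I_{k'}.
$$
This proves (2).

**Step 2: The foliation.** With all weights equal to one, the sets $Z(k)$ are cones and increase with $k$. The span $A$ of their union is a sum of finitely many lines in these cones. By (2), $Z(k)=A$ for all $k\ge k_0$, for some $k_0$. Put $I=I_{k_0}$ and $e=\dim A$.

The subspace $A$ is Galois invariant, so it is cut out by linear forms over $K$. These are the symbols of vector fields, and they form the degree-one part of the radical of $\operatorname{in}I$. By Gabber's theorem, these fields are closed under Lie brackets.

Frobenius' theorem now gives coordinates $(s,t)$ on a smaller box in which $A=\{\zeta_t=0\}$. We use these coordinates from here on. For every weighting,
$$
\dim Z_\omega(k)=e\qquad(k\ge k_0). \tag{3}
$$

**Step 3: Proof of (ii).** Fix a $K$-basis of the operators in $I$ of order at most $n$. Off a proper analytic subset, the rank of the $n$-jets of $U^{k_0}$ at $\theta_0$ equals their rank over $K$. At a generic point, these jets are therefore exactly the jets annihilated by the basis.

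Since $A=\{\zeta_t=0\}$, no basis operator contains a term $\partial_s^\gamma$ with $|\gamma|=n$. So each of them annihilates $h(s-s(\theta_0))$ at $\theta_0$. Discarding a null set for each $n$ proves (ii).

**Step 4: Lowering the weight of $t$.** Assume $e<D$, since otherwise (i) is trivial. For rational $\rho=b/c\in(0,1]$, give the $\partial_t$ weight $b$ and the $\partial_s$ weight $c$. Write $Z_\rho=Z_\omega(k_0)$. We claim that
$$
Z_\rho\cap\{\zeta_s=0\}=\{0\}\quad\Longrightarrow\quad Z_\rho\subset\{\zeta_t=0\}. \tag{4}
$$
This holds for $\rho=1$ by Step 2. Let $b<c$, and suppose that $(\zeta_s,\zeta_t)\in Z_\rho$ with $\zeta_t\ne0$. Put $\nu=\exp(i\pi/c)$, so that $\nu^c=-1$ and $\nu^b\ne-1$. The rescalings of this point by $z$ and by $\nu z$ add up to $(0,z^b(1+\nu^b)\zeta_t)$. Thus the line $\Lambda=\{0\}\times\bar K\zeta_t$ lies in $Z_\omega(2k_0)$.

Let $C$ be an $e$-dimensional irreducible component of $Z_\rho$. It is scaling invariant, so it contains $0$. By the hypothesis of (4), it does not contain $\Lambda$. The closure of $C+\Lambda$ is therefore irreducible and strictly larger than $C$. It has dimension greater than $e$ and lies in $Z_\omega(3k_0)$, contradicting (3).

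**Step 5: Proof of (i).** Order monomials by their weight for $\rho$, then by their degree in $t$, then lexicographically. Let $J_\rho$ be the ideal of leading monomials of $I$. Call $\rho$ *good* if $J_\rho$ contains a power of every $\zeta_{t_i}$.

If $Z_\rho\subset\{\zeta_t=0\}$, the Nullstellensatz gives operators in $I$ whose top-weight parts are powers of the $\zeta_{t_i}$. Then every rational in $(0,1]$ sufficiently close to $\rho$ is good. In particular, $1$ is good.

The monomials outside $J_\rho$ form a basis of $\mathcal D/I$, so no $J_\rho$ strictly contains another. By Maclagan's theorem there are finitely many of them. Hence there is a single $n$ such that $\zeta_{t_i}^n\in J_\rho$ for all $i$ and all good $\rho$.

Let $\rho_*$ be the smallest good fraction with denominator at most $n$. Take operators in $I$ with leading monomials $\partial_{t_i}^n$ for $\rho_*$. At $\zeta_s=0$, their top-weight parts are homogeneous polynomials with leading monomials $\zeta_{t_i}^n$. Their common zeros form a finite cone, which must be $\{0\}$. By (4), some $\rho<\rho_*$ is good.

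Take $P_i\in I$ with leading terms $\partial_{t_i}^n$ for this $\rho$. Suppose they contain terms $\partial_t^\beta\partial_s^\gamma$ with $\gamma\ne0$. Each such term has $|\beta|<n$ and $|\gamma|/(n-|\beta|)\le\rho$. Let $\rho'$ be the largest of these ratios. The $P_i$ keep their leading terms for $\rho'$, because ties are broken by degree in $t$. So $\rho'$ is good, has denominator at most $n$, and is smaller than $\rho_*$. This is a contradiction.

Thus the $P_i$ involve only $t$-derivatives. Shrink the box so that their coefficients are analytic. Division by the $P_i$ expresses every $t$-derivative of $u\in U^{k_0}$ through the $\partial_t^\beta u$ with all $\beta_i<n$. Hence $U^{k_0}$ has dimension at most $n^{D-e}$ on each slice.

On a slice where some $u_0\in U$ is not identically zero, multiplication by $u_0^{k_0-1}$ embeds the restriction of $U$ into that of $U^{k_0}$. On any other slice, $U$ restricts to zero. This proves (i). ∎

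### B.4 Logarithms of finite-rank kernels

Let $B$ be a box with coordinate $\xi$. Call an analytic function on $B\times\mathcal X$ *separable* if it has finite rank. Its factors can then be chosen analytic.

**Lemma 4.** Let $h$ be a ratio of positive separable functions. All vector fields and coefficients below are analytic on $B$.

(a) If $Y\log h$ is separable for a vector field $Y$, then it does not depend on $x$.

(b) Let $u_1,\ldots,u_n$ be ratios of separable functions satisfying
$$
\partial_{\xi_j}u_i=\sum_{i'}c_{iji'}(\xi)\,u_{i'}+Y_{ij}\log h\qquad\text{for all }i,j.
$$
Then no $Y_{ij}\log h$ depends on $x$.

*Proof.* The claims are local in $\xi$, so extend all functions of $\xi$ to a polydisc $B_{\mathbb C}$. Since $\mathcal X$ is connected, the finitely many functions of $x$ involved generate a field $\mathbb F$ over $\mathbb C$. Let $\mathcal Y$ be a smooth connected projective model of $\mathbb F$.

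The ring $\mathcal O(B_{\mathbb C})\otimes_{\mathbb C}\mathbb F$ embeds in the meromorphic functions on both $B\times\mathcal X$ and $B_{\mathbb C}\times\mathcal Y$, compatibly with the $\partial_{\xi_j}$. Identities therefore transfer in both directions, and we work on $B_{\mathbb C}\times\mathcal Y$.

Call an irreducible hypersurface *fixed* if every $\partial_{\xi_j}$ is tangent to it, and *moving* otherwise. Near a generic point of it, a nonzero meromorphic function is a unit times a power of a reduced local equation. Differentiating gives two facts.

- The functions $\partial_{\xi_j}h/h$ have no fixed poles, and their moving poles are at most simple.
- If $u$ has a moving pole of order $r\ge1$, then some $\partial_{\xi_j}u$ has a pole of order $r+1$ there.

In (a), the separable function $Y\log h$ can only have poles on hypersurfaces $B_{\mathbb C}\times\Gamma$, which are fixed. So it has no poles. It is therefore holomorphic, and hence constant along the compact connected factor $\mathcal Y$.

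In (b), suppose the largest pole order of the $u_i$ along a moving hypersurface is $r\ge1$. Some left side then has a pole of order $r+1$, while every right side has order at most $r$. This is impossible, so the $u_i$ have no moving poles. By the equations, neither do the $Y_{ij}\log h$. Conclude as in (a). ∎

### B.5 The splitting theorem

**Setting.** Say that a function *peaks at* $\theta$ if $\theta$ is its unique maximizer on $\Theta$ and its Hessian there is negative definite.

**Assumption 2 (Regular statistical manifold).** We have $\Theta\subset\mathbb R^D$, and there is a connected open set $\Omega\subset\Theta$ of $\mathbb R^D$ such that:

1. $p_\theta(x)$ is real analytic on $\Omega\times\mathcal X$, and its $D$ scores are linearly independent at each $\theta\in\Omega$;
2. $Q$ has a positive continuous density on $\Omega$;
3. the log-likelihood of some finite sample peaks at a point $\theta_*\in\Omega$.

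Condition 3 is the usual large-sample behaviour of the likelihood in an identifiable model with dominated derivatives. In that situation $\theta_*$ can be placed in any open subset of $\Omega$, so the boxes below cover a dense subset of $\Omega$.

**Main result.**

**Theorem 2.** Under Assumptions 1 and 2, suppose a lossless GDE exists. Then every neighbourhood of $\theta_*$ contains a box with analytic coordinates $(\tau,\xi)$ on which:

(a) the model has the form (1), with analytic factors;

(b) if the density of $Q$ is analytic on $\Omega$, its density $q(\tau,\xi)$ in these coordinates has finite rank.

We use two observations about analytic curves $\gamma$ in $\Omega$.

**(O1)** If $\frac{d}{dr}\ell_x(\gamma(r))$ does not depend on $x$, then $\gamma$ is constant. Indeed, the densities along $\gamma$ are proportional, hence equal, and the scores are independent. In particular, an analytic vector field $Y$ vanishes if $Y\ell_x$ does not depend on $x$.

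**(O2)** If $L$ and $V$ are both finite-dimensional along $\gamma$, then $\gamma$ is constant. This follows from Lemma 4(a) with $h=p_{\gamma(r)}(x)$, and (O1).

*Proof of (a).*

**Step 1: Peaks.** Let $a_*\in L$ peak at $\theta_*$. Independence of the scores gives $b_1,\ldots,b_D\in L$ with independent differentials near $\theta_*$. For $\theta$ near $\theta_*$, choose coefficients so that $a_\theta=a_*+\sum_i c_i(\theta)b_i$ is stationary at $\theta$.

These coefficients tend to zero as $\theta\to\theta_*$. Strict concavity near $\theta_*$ and compactness elsewhere then show that $a_\theta$ peaks at $\theta$. We work inside a neighbourhood where this holds.

**Step 2: Two complementary foliations.** Apply Lemma 3 to $L$ and call the resulting coordinates $s$ by the name $\xi$. Apply it to $V$ on the smaller box and call them $\tau$. Then $L$ has bounded dimension on the level sets of $\xi$, and $V$ has bounded dimension on those of $\tau$. Let $L^j$ and $V^k$ be the powers given by the lemma.

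Take a point $\theta$ where Lemma 3(ii) holds for both spaces. Let $a\in L$ peak at $\theta$, with Hessian $-g$. Take covectors $\alpha\in\operatorname{span}d\xi$ and $\beta\in\operatorname{span}d\tau$ at $\theta$. For all $n,n'$ there are $u_n\in L^j$ and $v_{n'}\in V^k$ with leading forms $\alpha^n$ and $\beta^{n'}$. Laplace's method gives
$$
\lim_{\varepsilon\downarrow0}\ \varepsilon^{-(n+n')/2}\,\mathbb E_{a/\varepsilon}[u_nv_{n'}]=\mathbb E[\alpha(\eta)^n\beta(\eta)^{n'}],\qquad\eta\sim\mathcal N(0,g^{-1}).
$$
By Lemma 2, the limit matrix indexed by $(n,n')$ has finite rank.

Hermite polynomials of standard Gaussians with correlation $\varrho$ have pairing $\delta_{nn'}\,n!\,\varrho^n$. This has infinite rank unless $\varrho=0$. Therefore
$$
g^{-1}(d\xi,d\tau)=0. \tag{5}
$$
In particular, the differentials $d\tau,d\xi$ are jointly independent at $\theta$.

If there were fewer than $D$ of them, both $\tau$ and $\xi$ would be constant on some nonconstant curve, contradicting (O2). So $(\tau,\xi)$ are coordinates on a smaller box $B_e\times B_m$. If either group is absent, (1) follows at once. Assume both are present.

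**Step 3: A differential equation.** At almost every $\theta$, equation (5) says that every element of $L$ peaking at $\theta$ has a block diagonal Hessian. If $b\in L$ and $db(\theta)=0$, then $a_\theta+\delta b$ peaks at $\theta$ for small $\delta$. Hence $\partial_\tau\partial_\xi b(\theta)=0$.

Apply this to $\ell_x$ minus the combination of $b_1,\ldots,b_D$ with the same differential at $\theta$. We obtain
$$
\partial_{\xi_j}\partial_{\tau_i}\ell_x=\sum_{i'}c_{iji'}\,\partial_{\tau_{i'}}\ell_x+Y_{ij}\ell_x, \tag{6}
$$
where each $Y_{ij}$ is a combination of the $\partial_\xi$. The coefficients do not depend on $x$ and are analytic by Cramer's rule. By continuity, (6) holds on the whole box.

**Step 4: Removing the $Y_{ij}$.** For each $\tau$, the kernel $(\xi,x)\mapsto p_{\tau,\xi}(x)$ has rank at most $N_0$. Each of its first $\tau$-derivatives has rank at most $2N_0$, being a limit of difference quotients. So $u_i=\partial_{\tau_i}\ell_x$ is a ratio of separable functions. Lemma 4(b), with $h=p$, and (O1) give $Y_{ij}=0$.

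**Step 5: Splitting.** Fix $(\tau_0,\xi_0)$. The functions $\log p_{\tau,\xi_0}$, for $\tau\in B_e$, span a finite-dimensional space $E$ of functions of $x$. It contains every $u_i(\tau,\xi_0,\cdot)$.

Along a segment in $\xi$, equation (6) is now a homogeneous linear ODE for $(u_i)$ whose coefficients do not depend on $x$. So $u_i(\tau,\xi,\cdot)\in E$ throughout the box. Integrating in $\tau$ gives
$$
\log h\in E,\qquad h:=p_{\tau,\xi}/p_{\tau_0,\xi}.
$$

For fixed $\tau$, Lemma 4(a) shows that $\partial_{\xi_j}\log h$ does not depend on $x$. Differentiating in $\tau_i$, the left side of (6) does not depend on $x$. By (O1), the vector field on its right side vanishes.

Thus $\partial_\tau\partial_\xi\ell_x=0$, and $h$ does not depend on $\xi$. Expand $\log h$ in a basis $1,T_1,\ldots,T_N$ of $E+\mathbb R$. Expand $p_{\tau_0,\xi}$ in a basis $f_1,\ldots,f_J$ of the span of these densities. This is (1). ∎

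*Proof of (b).* We may assume both groups of coordinates are present.

**Step 6: Test functions.** Let $L_0\subset L$ consist of the functions that do not depend on $\tau$ on the box. By (1), it has finite codimension in $L$. Apply Lemma 3 to $L_0$ on $B_m$. Slices of positive dimension would contradict (O2). So for some $j$, the space $L_0^j$ realizes every finite jet in $\xi$ at some point.

Also, $\lambda$ is an immersion at some point of $B_e$. Otherwise it would be constant on a nonconstant curve, contradicting (O1).

Take these two points as origins. Choose $a\in L$ peaking at the origin with $a(0)=0$. By (1), $a=a_e(\tau)+a_m(\xi)$ on the box, with both terms vanishing at $0$.

**Step 7: Formal expansions.** Let $\langle u\rangle_\tau$ be the Laplace expansion of
$$
\varepsilon^{-\dim\tau/2}\int u\,e^{a_e/\varepsilon}\,d\tau
$$
over a neighbourhood of $0$. Define $\langle\cdot\rangle_\xi$ likewise. A Taylor term of degree $n$ contributes $O(\varepsilon^{n/2})$, so both operations extend to formal power series. The expansion of $\varepsilon^{-D/2}\int ue^{a/\varepsilon}dQ$ is $\langle\langle uq\rangle_\tau\rangle_\xi$.

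Both operations are nondegenerate. Suppose $0\ne h\in\mathbb R[[\xi,\varepsilon]]$. Give $\xi$ weight one and $\varepsilon$ weight two, and let $h_0$ be the lowest-weight part of $h$. Some monomial $\xi^\beta$ has nonzero Gaussian pairing with the polynomial $h_0(\xi,1)$. Then $\langle\xi^\beta h\rangle_\xi\ne0$. The same argument applies to $\tau$.

Put $k=2N$. By Lemma 2, the pairing
$$
(b,v)\mapsto\big\langle b\,\langle vq\rangle_\tau\big\rangle_\xi
$$
on $L_0^j\times V^k$ has finite rank over $\mathbb R((\varepsilon))$. Matching jets of increasing order extends this bound to all polynomials $b(\xi)$. By nondegeneracy, the series $\langle vq\rangle_\tau$, for $v\in V^k$, span a finite-dimensional $\mathbb R((\varepsilon))$-space $\mathcal U$.

Take $v=p_{x_1}\cdots p_{x_k}$ and $\sigma=\sum_iT(x_i)$. Then
$$
M_x(w(\xi))\,\Psi_\sigma\in\mathcal U,\qquad M_x(w)=\prod_{i=1}^k w\cdot f(x_i),\qquad\Psi_\sigma=\langle e^{\lambda\cdot\sigma-k\psi}q\rangle_\tau. \tag{7}
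$$

**Step 8: Removing $M_x$.** Since $1,T_1,\ldots,T_N$ are independent, the directional derivatives of $T$ span $\mathbb R^N$. So $S(x_{1:N})=\sum_{i\le N}T(x_i)$ is a submersion on some open set $O\subset\mathcal X^N$.

Fix $\sigma$ in the open set $S(O)+S(O)$. Take a connected component of the analytic manifold
$$
\{(x',x'')\in O\times O:\ S(x')+S(x'')=\sigma\}.
$$
Its projections to $x'$ and to $x''$ are submersions, so each $x_i$ ranges over an open set.

If $w\in\mathbb C^J$ is a zero of $M_x$ for all $x$ in this component, then one factor $w\cdot f(x_i)$ vanishes identically. Hence $w=0$. By the Nullstellensatz, some power $w_1^{n(\sigma)}$ is a combination of these $M_x$, with real polynomial coefficients of degree at most $n(\sigma)$.

Choose $n$ such that $\mathcal T=\{\sigma:n(\sigma)=n\}$ is not a null set. By (7), the series $w_1(\xi)^n\Psi_\sigma$, for $\sigma\in\mathcal T$, lie in the span of products of $\mathcal U$ with polynomials in $w(\xi)$ of degree at most $n$. This span is finite-dimensional. Since $w_1\not\equiv0$, the $\Psi_\sigma$ with $\sigma\in\mathcal T$ span a space of some finite dimension $R$.

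**Step 9: Finite rank of $q$.** The span of the functions $e^{\lambda\cdot\sigma-k\psi}$, for $\sigma\in\mathcal T$, realizes every finite jet in $\tau$. Indeed, a functional on jets that annihilates them does so for all $\sigma$, by analyticity. Differentiating in $\sigma$, it annihilates $e^{-k\psi}$ times every polynomial in $\lambda$. It is therefore zero, because $\lambda$ is an immersion.

Write $q=\sum_\beta q_\beta(\tau)\xi^\beta$. By Step 8 and jet matching, the matrix $\langle\tau^\alpha q_\beta\rangle_\tau$ has rank at most $R$. By nondegeneracy, any $R+1$ of the $q_\beta$ are dependent over $\mathbb R((\varepsilon))$. Reading off one power of $\varepsilon$ shows that they are dependent over $\mathbb R$.

So $q$ has rank at most $R$ near the origin, and on the whole box by analyticity. ∎

### B.6 The converse

**Theorem 3.** Suppose (1) holds with continuous factors on a product of compact parameter sets. Suppose that $Q=\sum_{i=1}^R\alpha_i\otimes\beta_i$ for finite signed measures $\alpha_i,\beta_i$. Then there is a permutation invariant lossless GDE of dimension $N+RJ$.

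*Proof.* Encode $\bar T=\frac1m\sum_lT(x_l)$ and the vectors
$$
z_i=\int w(\xi)\prod_{l=1}^m\big(w(\xi)\cdot f(x_l)\big)\,d\beta_i(\xi)\in\mathbb R^J.
$$
The prediction is the normalization, in $y$, of
$$
\sum_{i=1}^R\big(z_i\cdot f(y)\big)\int e^{\lambda\cdot(m\bar T+T(y))-(m+1)\psi}\,d\alpha_i .\qquad∎
$$

### B.7 Proofs of the applications

The two foliations of a split box are intrinsic. Consider an analytic curve $(\tau(r),\xi(r))$ in the box.

- If $V$ is finite-dimensional along it, then $\tau$ is constant. To see this, apply Lemma 4(a) to $p_{\tau(r),\xi(r)}/p_{\tau_0,\xi(r)}$, and then (O1) to the curve $(\tau(r),\xi_0)$.
- If $L$ is finite-dimensional along it, then $\xi$ is constant. By (1), both $L$ and $V$ are finite-dimensional along $(\tau_0,\xi(r))$, so (O2) applies.

*Corollary 1.* One group of coordinates is absent, so $L$ or $V$ is finite-dimensional on an open subset of $\Omega$. By analyticity it is finite-dimensional on $\Omega$. ∎

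*Corollary 2.* The posterior mean of $w$ is lossless. If an invariant lossless GDE existed, Theorem 1 would make $L$ finite-dimensional. By Lemma 4(a), the densities along a segment in the support would be proportional, hence equal. This contradicts the independence of the $f_j$. ∎

*Corollary 3.* Suppose there is a split box. Pick $\theta=(\tau,\xi)$ in it with distinct first two means $\mu_1,\mu_2$, and put $u=\mu_1-\mu_2$.

The tilts $e^{ru\cdot x}p_\theta(x)/M(r)$, where $M(r)=\int e^{ru\cdot x}p_\theta(x)\,dx$, are Gaussian mixtures with the same covariances. The space $L$ is finite-dimensional along this curve, so it has the form $(\tau(r),\xi)$. Transferring a little weight between the first two components traces a curve along which $V$ is finite-dimensional. It leads to a point $(\tau,\xi')$.

By (1),
$$
p_{\tau(r),\xi'}(x)=e^{ru\cdot x}\,p_{\tau,\xi'}(x)/M(r).
$$
Integrate in $x$ and differentiate at $r=0$. Then $u\cdot x$ has the same mean under $p_{\tau,\xi'}$ as under $p_\theta$. But the transfer changed this mean by a nonzero multiple of $|u|^2$. So there is no split box, and Theorem 2 applies. ∎

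*Corollary 4.* The model has the form (1) with $T=(x'x'',x'^2)$, so Theorem 3 handles the uniform prior.

The second prior satisfies Assumptions 1 and 2. In particular, large samples from an interior parameter have a strictly concave log-likelihood with an interior maximum. Since the foliations are intrinsic, any splitting coordinates locally reparametrize $\tau$ and $\xi$ separately. This preserves the rank of the density. The kernel $e^{\tau\xi}$ has infinite rank on every box, so Theorem 2(b) rules out a lossless GDE. ∎
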